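# When the Spectrum Determines the Learning Curve: An Exact Criterion for Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of ridge and kernel regression are routinely predicted from the covariance spectrum, through a deterministic equivalent derived for Gaussian inputs. On real data the prediction is often accurate and sometimes wrong. Here, we determine exactly when it holds. Under a standard bound on the size of the inputs, and with no assumption on the dependence between their coordinates, we prove that leverage scores admit a deterministic equivalent if and only if one fourth moment of a pair of inputs is small. The risk then follows a weighted formula, and two variances decide whether this formula reduces to the spectral one. As a consequence, independent copies of an isotropic vector obey the Marchenko–Pastur law if and only if the norm concentrates and the expected number of samples at a non-negligible correlation with a given sample tends to zero. We also characterize the data that follow the Gaussian noise curves of power-law spectra. For Fourier features in intrinsic dimension $D$, the error of the predicted information gain is $(4/(3\sqrt3))^{D+o(D)}$.

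## 1 Introduction

The deterministic equivalent (DE) of ridge regression expresses the prediction error through the covariance eigenvalues (Dobriban & Wager, 2018; Bordelon et al., 2020; Hastie et al., 2022). Anonymous (2026) uses it to show that a steeper power-law spectrum acts like a larger ridge penalty, and to locate the threshold at which the double-descent peak disappears. That work tests its predictions on MNIST components that are whitened and then rescaled to an exact power law. The measured noise risk is close to the DE but exceeds it, by 1–3% near interpolation and by up to 15% at small sample ratios. The role of the higher-order statistics of the inputs is left open.

Every spectral explanation of learning on real data depends on this question. The general proofs of the DE assume independent coordinates or concentration of all quadratic forms. Such assumptions are hard to check on a data set. They also fail for simple mixtures on which the DE is exact, so they cannot mark the boundary of the theory.

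We show that the boundary is marked by three numbers, each an average over one or two unlabeled inputs. The first, which we call the overlap, counts the training points that individually have a large influence on a test point. The other two measure how much the leverage varies between inputs.

The paper makes three contributions.

- **A necessary and sufficient condition for a deterministic equivalent.** The fluctuations of the leverage scores are bounded above and below by nearly matching powers of the overlap (Section 4, Theorem 1). When the overlap is small, an explicit weighted formula gives the risk for general labels (Theorem 2).
- **A necessary and sufficient condition for the spectral theory.** The spectral predictions of the information gain and the noise risk are both correct exactly when the three numbers vanish (Section 5, Theorem 3). This yields an explicit characterization of the Marchenko–Pastur law that assumes only second moments (Theorem 4).
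- **The range of validity of the power-law noise curves.** The limiting curves of Anonymous (2026) are exact for all exponents, penalties and sample ratios if and only if the whitened data satisfy two simple conditions (Section 6, Theorem 5). On a torus the DE is inexact in every fixed dimension, and we find the exponential rate at which it improves with the dimension (Corollary 1).

## 2 Related work

**Sufficient conditions.** Bai & Zhou (2008) derive the Marchenko–Pastur equation from concentration of quadratic forms. Under stronger concentration, Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) prove dimension-free risk formulas, and Fan et al. (2026) and Ma & Misiakiewicz (2026) prove optimal local laws. These results reach smaller penalties than ours, but their hypotheses are not necessary for the DE. Wei et al. (2022) take a local law as a hypothesis and test it on neural representations. For codes and tight frames, strong algebraic or incoherence conditions are known to imply the classical limit laws (Babadi & Tarokh, 2011; Kunisky, 2023).

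**Necessary conditions.** The closest work is Yaskov (2016). For isotropic vectors, it shows that the Marchenko–Pastur law is equivalent to concentration of quadratic forms in the random resolvent of the sample itself. Concentration of all quadratic forms is not necessary (Adamczak, 2011). Our conditions involve two inputs and no random matrix, and they cover anisotropic data. Mourtada (2022) shows that the Marchenko–Pastur value is a lower bound for the expected resolvent trace of isotropic data. Failures of spectral predictions in low dimension are documented by Sollich & Halees (2002) and Tomasini et al. (2022).

**Input-dependent equivalents.** Malzahn & Opper (2001; 2003) derived the weighted fixed point in Eq. (4), together with a linear equation for the variance, by a variational replica approximation. Equations of this type are proved for elliptical data (El Karoui, 2009) and Gaussian mixtures (Benaych-Georges & Couillet, 2016). We determine when the approximation is exact. Our proof interpolates between the population and the sample as in Cheng & Montanari (2024), and uses a sum rule in the style of Guerra (2001).

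## 3 Model and deterministic equivalents

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, with $n\ge8$ and $\Sigma=\mathbb E[xx^\top]$. We write $x'$ for a further independent input. For $\lambda>0$, let $R=(X^\top X+\lambda I)^{-1}$. The ridge estimator is $\widehat w=R\sum_ix_iy_i$, and the leverage scores are the diagonal entries of $H=XRX^\top$. We study

$$
\mathcal V=\mathbb E\operatorname{Tr}[\Sigma RX^\top XR],\qquad
\mathcal R=\mathbb E(y-x^\top\widehat w)^2,\qquad
\mathcal I=\tfrac1n\mathbb E\log\det(I+XX^\top/\lambda).\tag{1}
$$

These are the exact noise risk at unit noise variance, the prediction error, and the information gain. As a function of $\lambda$, the last determines the mean spectrum of the Gram matrix.

The DE is defined through the effective ridge $\kappa>0$ by

$$
\mathrm{df}_j=\operatorname{Tr}[\Sigma^j(\Sigma+\kappa I)^{-j}],\qquad
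\mathrm{df}_1+\frac\lambda\kappa=n,\qquad
\mathcal V_{\rm DE}=\frac{\mathrm{df}_2}{n-\mathrm{df}_2}.\tag{2}
$$

It has a variational form. Call a positive function $f(x)$ a *weight* if it is bounded above and away from zero, and put

$$
\mathcal F(f)=\tfrac1n\log\det\!\big(I+\tfrac n\lambda\mathbb E[f\,xx^\top]\big)+\mathbb E[f-1-\log f].\tag{3}
$$

Among constant weights the minimizer is $a_{\rm DE}=\lambda/(n\kappa)$, and the predicted information gain is $\mathcal I_{\rm DE}=\mathcal F(a_{\rm DE})$.

We make one assumption.

**Assumption 1.** There are $L\ge1$ and $\gamma\in(0,1]$ such that, almost surely, $x^\top(n\Sigma+s\lambda I)^{-1}x\le Ls^{-\gamma}$ for all $s\ge1$.

This is the usual polynomial bound on the maximal degrees of freedom of Bach (2013). It restricts only the size of the inputs. It holds with $\gamma=1$ whenever $\|x\|^2\le L\lambda$, and it holds in the power-law models of Section 6.

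Under Assumption 1, $\mathcal F$ has a unique minimizer $a$ among all weights (Lemma A.3). It solves

$$
a(x)=\frac1{1+x^\top Qx},\qquad Q=\big(\lambda I+n\,\mathbb E[a\,xx^\top]\big)^{-1}.\tag{4}
$$

The associated *noise amplification* is the unique bounded solution of

$$
m(x)=1+n\,a(x)^2\,\mathbb E_{x'}\big[(x^\top Qx')^2m(x')\big].\tag{5}
$$

For a weight $f$, define the population solution and its residual by

$$
w_f=\arg\min_w\big\{n\,\mathbb E[f(x)(y-x^\top w)^2]+\lambda\|w\|^2\big\},\qquad b_f=y-x^\top w_f.\tag{6}
$$

The usual DE of the prediction error is $\mathcal R_{\rm DE}=(1+\mathcal V_{\rm DE})\,\mathbb E\,b_{a_{\rm DE}}^2$.

Throughout, $\delta\in(0,1)$ is arbitrary, and the constants $c,C>0$ depend only on $L$, $\gamma$ and $\delta$. In particular, they do not depend on $d$ or on the condition number of $\Sigma$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

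## 4 Overlap and the existence of a deterministic equivalent

The equivalent kernel $k$ (Silverman, 1984) gives the first-order influence of a training point on a test point. We define the *overlap* $\chi$ by

$$
k(x,x')=x^\top(n\Sigma+\lambda I)^{-1}x',\qquad \chi=n\,\mathbb E\,k(x,x')^4,\qquad \varepsilon=\chi+\frac1n.\tag{7}
$$

Since $|k|\le L$ and $n\,\mathbb Ek^2\le L$, the overlap tends to zero exactly when $n\,\mathbb P(|k(x,x')|>\eta)\to0$ for every $\eta>0$. This is a Lindeberg condition.

**Theorem 1 (Overlap criterion).** *Under Assumption 1,*

$$
c\,\chi^{1+\delta}-\frac Cn\;\le\;\mathbb E\operatorname{Var}(H_{nn}\mid x_n)\;\le\;\mathbb E\big(1-H_{nn}-a(x_n)\big)^2\;\le\;C\varepsilon^{1-\delta},\tag{8}
$$

$$
c\,\chi-\frac Cn\;\le\;\mathcal F(a)-\mathcal I\;\le\;C\varepsilon^{1-\delta}.\tag{9}
$$

If the overlap vanishes, Eq. (4) predicts the leverage scores. If it does not, no function of the input alone predicts them.

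The proof rests on a monotonicity property. By the Efron–Stein inequality, the variance of $x^\top Rx$ is controlled by $n\,\mathbb E(x^\top Rx')^4$, which involves the unknown resolvent. Individual entries $x^\top Mx'$ are not monotone in $M\succeq0$, but their fourth moment is (Lemma A.1). A crude matrix bound on $R$ therefore reduces the problem to $\chi$. The same property, used in the other direction, gives the lower bounds (Appendix B).

Small overlap also determines the risk. Let $\Lambda=\min\{(\log n)^{1/\gamma},\,1+n\|\Sigma\|/\lambda\}$.

**Theorem 2 (Risk under small overlap).** *Under Assumption 1,*

$$
|\mathcal V-(\mathbb E\,m-1)|\le C\varepsilon^{(1-\delta)/2}.\tag{10}
$$

*For every joint law of $(x,y)$ with $\mathbb Ey^4<\infty$,*

$$
\big|\mathcal R-\mathbb E[m(x)\,b_a^2]\big|\le C\Lambda^3\varepsilon^{1/7}\,\|b_a\|_4^2.\tag{11}
$$

The labels may be nonlinear in $x$, and their noise may depend on $x$. In general, then, the implicit regularization of a finite sample is a reweighting. An input counts with weight $a(x)$ in the fit, and its squared residual counts $m(x)$ times in the risk.

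## 5 When the spectrum suffices

The reweighting acts as a single effective ridge when $a$ and $m$ are nearly constant. To test this without solving Eq. (4), put

$$
h_j(x)=\tfrac1n\,x^\top\Sigma^{j-1}(\Sigma+\kappa I)^{-j}x,\qquad v_j=\operatorname{Var}h_j(x),\qquad j=1,2.\tag{12}
$$

The mean of $h_j$ is $\mathrm{df}_j/n$.

**Theorem 3 (Spectral criterion).** *Under Assumption 1, with $\theta=\varepsilon^{(1-\delta)/2}+\sqrt{v_1}$,*

$$
c(\chi+v_1)-C/n\;\le\;\mathcal I_{\rm DE}-\mathcal I\;\le\;C\theta^2,\tag{13}
$$

$$
c\,v_2-C\theta\;\le\;\mathcal V-\mathcal V_{\rm DE}\;\le\;C(v_2+\theta),\tag{14}
$$

*and, whenever $\mathbb Ey^4<\infty$,*

$$
|\mathcal R-\mathcal R_{\rm DE}|\le C\Lambda^3(\varepsilon+v_1+v_2)^{1/7}\,\|b_{a_{\rm DE}}\|_4^2.\tag{15}
$$

*Consequently, along any sequence of models with $n\to\infty$ and fixed $L$ and $\gamma$, the errors $\mathcal I-\mathcal I_{\rm DE}$ and $\mathcal V-\mathcal V_{\rm DE}$ both tend to zero if and only if $\chi$, $v_1$ and $v_2$ tend to zero.*

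The deviations have a sign. Up to $O(1/n)$, no distribution has a larger information gain than the spectral prediction. Among the distributions that attain it asymptotically, none has a smaller limiting noise risk.

In the classical scaling of random matrix theory, Assumption 1 can be removed. Let $\nu_{\rm DE}$ be the deformed Marchenko–Pastur law of the Gram matrix, defined by $\int(s+\lambda)^{-1}d\nu_{\rm DE}(s)=1/(n\kappa)$ for all $\lambda>0$.

**Theorem 4 (Characterization of the Marchenko–Pastur law).** *Consider any sequence of input distributions with $n\to\infty$ along which $\operatorname{Tr}\Sigma$ and $n\|\Sigma\|$ are bounded. The Lévy distance between the empirical spectral distribution of $XX^\top$ and $\nu_{\rm DE}$ tends to zero in probability if and only if both of the following hold.*

1. *For every integer $j\ge0$, $\;x^\top(n\Sigma)^jx-\mathbb E[x^\top(n\Sigma)^jx]\to0$ in probability.*
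2. *For every $\eta>0$, $\;n\,\mathbb P(|x^\top x'|>\eta)\to0$.*

Take $x=z/\sqrt d$ with $\mathbb E[zz^\top]=I$ and $n/d\to u\in(0,\infty)$. The Marchenko–Pastur law then holds if and only if

$$
\frac{\|z\|^2}d\to1\ \text{in probability},\qquad d\;\mathbb P\big(|z^\top z'|>\eta d\big)\to0\ \text{ for every }\eta>0.\tag{16}
$$

## 6 Power-law spectra and intrinsic dimension

In the continuum limit of Anonymous (2026), the eigenvalues are $k^{-\alpha}$ for $k\le d$, the sample size is $n=\lfloor ud\rfloor$, and the penalty is $\lambda=rd^{1-\alpha}$. The sums in Eq. (2) are then Riemann sums, and $\mathcal V_{\rm DE}$ converges to the curve $\mathcal V_\infty$ given by

$$
u=J_1+\frac r\tau,\qquad \mathcal V_\infty=\frac{J_2}{u-J_2},\qquad J_j=\int_0^1(1+\tau s^\alpha)^{-j}\,ds.\tag{17}
$$

We build the inputs as in the MNIST experiment of that work, by rescaling a whitened vector.

**Theorem 5 (Validity of the power-law noise curves).** *For each $d$, let $z\in\mathbb R^d$ satisfy $\mathbb E[zz^\top]=I$ and, almost surely, $\sum_{j\le k}z_j^2\le K\sqrt{kd}$ for all $k\le d$, with $K$ fixed. Let $x$ have coordinates $k^{-\alpha/2}z_k$. Then $\mathcal V\to\mathcal V_\infty$ for all $\alpha\ge0$, $r>0$ and $u>0$ if and only if*

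$$
\frac1d\sum_{k\le sd}z_k^2\to s\ \text{ in probability for every }s\in(0,1],\qquad\text{and}\qquad \mathbb E(z^\top z')^4=o(d^3).\tag{18}
$$

Here the noise curves alone force the conditions. Whenever Eq. (18) holds, the peak criterion $(\alpha-1)r<1$ of Anonymous (2026) describes the limit of the exact risk. The fourth moment in Eq. (18) is about $3d^2$ for Gaussian vectors, so the second condition leaves room for a factor of almost $d$.

Power laws also arise from smooth functions of a few variables. Let $t$ be uniform on the $D$-dimensional torus, and let $\beta_D$ be the volume of the unit ball. Let $x$ consist of the real Fourier features of $t$ with frequencies $\ell\in\mathbb Z^D$ satisfying $\beta_D\|\ell\|^D\le d$, scaled to have eigenvalues $(1+\beta_D\|\ell\|^D)^{-\alpha}$. There are asymptotically $d$ features, and the $k$-th eigenvalue is asymptotic to $k^{-\alpha}$ for every $D$.

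**Corollary 1 (Intrinsic dimension).** *Fix $\alpha$, $r$ and $u$, and let $\varrho=4/(3\sqrt3)\approx0.77$. As $d\to\infty$, the lower and upper limits of $\mathcal I_{\rm DE}-\mathcal I$ are positive for every $D$, and both equal $\varrho^{D+o(D)}$ as $D\to\infty$. Moreover,*

$$\limsup_{d\to\infty}|\mathcal V-\mathcal V_\infty|\le\varrho^{D/2+o(D)}.$$

On spheres, the risk formula is known when $n$ is polynomial in the dimension (Xiao et al., 2022; Misiakiewicz & Saeed, 2024). At a penalty of order one, the criterion reaches exponential sample sizes with no condition on the kernel coefficients.

**Corollary 2 (Spheres).** *Consider kernel ridge regression with uniform inputs on $S^D$ and any continuous positive semidefinite inner-product kernel bounded by $L\lambda$. If $D\ge729(1+\log n)$, then $v_1=v_2=0$ and $\chi\le Cn^{-1/2}$, so Eqs. (13)–(15) hold with $\varepsilon\le Cn^{-1/2}$.*

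## 7 Discussion

Under Assumption 1, data can depart from the spectral theory in only two ways. The inputs may have unequal leverage, in which case Eqs. (4) and (5) repair the theory. Or a test point may be strongly coupled to a few training points, in which case the leverage scores remain random. Both effects are visible in pairs of unlabeled inputs. In the torus model the second effect decays exponentially with the intrinsic dimension, which may help explain why spectral predictions work on images and fail on one-dimensional examples.

**Limitations.** The constants grow as the penalty decreases, so the results cover neither the ridgeless limit nor a peak whose width is a bounded number of samples. Assumption 1 is an almost sure bound, so unbounded inputs must first be truncated, except in Theorem 4. The bounds for general labels can lose a power of $\log n$, and we do not claim that the exponents in the risk bounds are optimal. At a single pair $(n,\lambda)$, the necessity in Theorem 3 concerns the information gain and the noise risk together, since the noise risk alone could match by cancellation. We have not measured $\chi$, $v_1$ or $v_2$ on MNIST.

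## References

R. Adamczak. On the Marchenko–Pastur and circular laws for some classes of random matrices with dependent entries. *Electronic Journal of Probability*, 16, 2011.

Anonymous. Power-law data spectra as implicit regularization in learning. Submitted to ICLR 2027, 2026.

B. Babadi and V. Tarokh. Spectral distribution of random matrices from binary linear block codes. *IEEE Transactions on Information Theory*, 57, 2011.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18, 2008.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 89, 1992.

F. Benaych-Georges and R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM: Probability and Statistics*, 20, 2016.

B. Bordelon, A. Canatar, and C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

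C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52, 2024.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46, 2018.

N. El Karoui. Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. *Annals of Applied Probability*, 19, 2009.

Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

F. Guerra. Sum rules for the free energy in the mean field spin glass model. *Fields Institute Communications*, 30, 2001.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 2022.

D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

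R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

D. Malzahn and M. Opper. A variational approach to learning curves. *NIPS*, 2001.

D. Malzahn and M. Opper. An approximate analytical approach to resampling averages. *JMLR*, 4, 2003.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2022.

B. W. Silverman. Spline smoothing: The equivalent variable kernel method. *Annals of Statistics*, 12, 1984.

J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

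P. Sollich and A. Halees. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation*, 14, 2002.

U. M. Tomasini, A. Sclocchi, and M. Wyart. Failure and success of the spectral bias prediction for Laplace kernel ridge regression: The case of low-dimensional data. *ICML*, 2022.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. Wei, W. Hu, and J. Steinhardt. More than a toy: Random matrix models predict how real-world neural representations generalize. *ICML*, 2022.

L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, and J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. *NeurIPS*, 2022.

P. Yaskov. Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electronic Communications in Probability*, 21, 2016.

## A Three lemmas

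This appendix fixes coordinates and proves the lemmas used below. Put

$$
\xi=(n\Sigma+\lambda I)^{-1/2}x,\qquad T=\lambda(n\Sigma+\lambda I)^{-1},\qquad B[f]=n\,\mathbb E_x[f\,\xi\xi^\top],\qquad B=B[1]=I-T.
$$

Then $\|\xi\|^2\le L$, $\operatorname{Tr}B\le Ln$, $k(x,x')=\xi^\top\xi'$, and $x^\top Rx'=\xi^\top(T+\sum_i\xi_i\xi_i^\top)^{-1}\xi'$. Since $B\preceq I$, a fixed vector $w$ and a fixed matrix $M$ satisfy

$$
\mathbb E(\xi^\top w)^2\le\frac{\|w\|^2}n,\qquad \mathbb E(\xi^\top M\xi)^2\le\frac Ln\|B^{1/2}M\|_F^2.\tag{19}
$$

By duality,

$$
\|\mathbb E[f\xi]\|\le\frac{\|f\|_2}{\sqrt n},\qquad \|B[f]\|_F\le\sqrt{Ln}\,\|f\|_2.\tag{20}
$$

We also use $\|B[f]\|\le\|f\|_\infty$ and $n\,\mathbb E_{x'}k(x,x')^4\le L^3$. Let $s_0=(2L)^{1/\gamma}\ge2$.

**Lemma A.1 (Monotonicity).** *Let $\psi,\psi'$ be independent copies of a bounded random vector. If $0\preceq M\preceq M'$, then $\mathbb E(\psi^\top M\psi')^4\le\mathbb E(\psi^\top M'\psi')^4$.*

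*Proof.* With $\Theta=\mathbb E\,\psi^{\otimes4}$, the left side equals $\langle\Theta,M^{\otimes4}\Theta\rangle$. Replacing one tensor factor at a time gives $M^{\otimes4}\preceq M'^{\otimes4}$. ∎

**Lemma A.2 (Resolvent moments).** *Let $G=(A+\sum_{i\le N}\xi_i\xi_i^\top)^{-1}$ with $A\succeq T$ deterministic and $N\le n$. Suppose that $N\ge n/2$ or $A\succeq I/(4s_0)$. For a fresh input and every integer $p\ge1$,*

$$
\|\xi^\top G\xi\|_p\le C_p,\qquad\|\xi^\top(GB)^pG\xi\|_2\le C_p,\qquad\mathbb E\|G\|^p\le C_p\Lambda^p.
$$

*Proof.* We first prove the third bound and the estimate $\mathbb E\operatorname{Tr}(G-4s_0I)_+^p\le C_pn$. Both are trivial if $A\succeq I/(4s_0)$, so let $N\ge n/2$. Fix $s\ge1$ and put

$$
\psi=(n\Sigma+s\lambda I)^{-1/2}x,\quad B_s=n\,\mathbb E\psi\psi^\top,\quad \beta=s^\gamma/L,\quad Y=\tfrac14B_s-\sum_{i\le N}\psi_i\psi_i^\top .
$$

Since $\beta\|\psi\|^2\le1$, we have $\log\mathbb Ee^{-\beta\psi\psi^\top}\preceq-(1-e^{-1})\beta B_s/n$. Independent symmetric matrices satisfy $\mathbb E\operatorname{Tr}\exp\sum_iZ_i\le\operatorname{Tr}\exp\sum_i\log\mathbb Ee^{Z_i}$ (Tropp, 2012, Lemma 3.4). As $(1-e^{-1})/2>1/4$, this gives $\mathbb E\operatorname{Tr}e^{\beta Y}\le d$. Hence

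$$
\mathbb E\operatorname{Tr}[e^{\beta Y}-I-\beta Y]\le\beta N\,\mathbb E\|\psi\|^2\le n.
$$

On the spectral subspace $\{Y\le1/8\}$, the quadratic form of $I-B_s+\sum_i\psi_i\psi_i^\top=I-\frac34B_s-Y$ is at least $1/8$. On a subspace of the same codimension, the following inequalities between quadratic forms therefore hold:

$$
\sum_{i\le N}x_ix_i^\top+\lambda I\;\ge\;\frac1s\Big(\sum_{i\le N}x_ix_i^\top+s\lambda I\Big)\;\ge\;\frac1{8s}(n\Sigma+\lambda I).
$$

By the min–max principle, the expected number of eigenvalues of $G$ above $8s$ is at most $n/(e^{\beta/8}-1-\beta/8)$. Integration in $s$ gives the trace estimate and $\mathbb E\|G\|^p\le C_p(\log n)^{p/\gamma}$. Also $\|G\|\le\|T^{-1}\|=1+n\|\Sigma\|/\lambda$.

Now split $G=\min(G,4s_0)+(G-4s_0I)_+$ and use $\operatorname{Tr}B\le Ln$. This gives $\mathbb E\operatorname{Tr}[BG^p]\le C_p n$, and $\mathbb E\|B^{1/2}G\|_{S_p}^p\le C_pn$ for the Schatten norms with $p\ge2$. The first bound follows from $(\xi^\top G\xi)^p\le L^{p-1}\xi^\top G^p\xi$. The second follows from Eq. (19) and Hölder's inequality $\|B^{1/2}(GB)^pG\|_F\le\|B^{1/2}G\|_{S_{2p+2}}^{p+1}$. ∎

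**Lemma A.3 (Fixed point).** *Let $1\le j\le n$ and $A\succeq T+(1-j/n)B/s_0$. For $t\in[0,1]$ put $Q_{t,f}=(A+tB+\frac jnB[f])^{-1}$. There is a unique weight $a_t$ with $1/a_t=1+\xi^\top Q_{t,a_t}\xi$, and $1/s_0\le a_t\le1$. Every weight $f$ satisfies*

$$
\mathbb E\Big[(f-a_t)\log\frac f{a_t}\Big]\le\mathbb E\Big[\big(f\,\xi^\top Q_{t,f}\xi+f-1\big)\log\frac f{a_t}\Big].\tag{21}
$$

*The function $q_t=1/a_t-1$ is smooth in $t$, and $\|\partial_t^pq_t\|_\infty\le C_p$.*

*Proof.* The map $f\mapsto1/(1+\xi^\top Q_{t,f}\xi)$ is increasing. If $f\ge1/s_0$, then $Q_{t,f}\preceq(T+B/s_0)^{-1}\preceq s_0I$, and Assumption 1 gives $\xi^\top Q_{t,f}\xi\le Ls_0^{1-\gamma}=s_0/2$. The map therefore preserves the range $[1/s_0,1]$, and its iterates from $f=1$ decrease to a fixed point.

The function $-\log\det Q_{t,f}$ is convex in $\log f$. Indeed, with $\widetilde B=\frac jnB$ and $\widetilde Q=Q_{t,f}$, its second derivative in a direction $g$ is

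$$
\operatorname{Tr}\big[\widetilde Q\widetilde B[fg^2]\big]-\operatorname{Tr}\big[(\widetilde Q\widetilde B[fg])^2\big].\tag{22}
$$

This is nonnegative, because $\widetilde Q^{-1}\succeq\widetilde B[f]$ and the matrix Cauchy–Schwarz inequality give $\widetilde B[fg]\widetilde Q\widetilde B[fg]\preceq\widetilde B[fg^2]$. The gradient in $L^2$ is $jf\,\xi^\top Q_{t,f}\xi$, which equals $j(1-a_t)$ at $a_t$. Monotonicity of the gradient is Eq. (21), and uniqueness follows.

For smoothness, write the equation as $q=\xi^\top Q_{t,1/(1+q)}\xi$ in $L^\infty$. At the solution, every derivative of the right side is bounded by a constant. Its derivative in $q$ is the positive operator $\mathcal Kg=\xi^\top Q_{t,a_t}\widetilde B[a_t^2g]Q_{t,a_t}\xi$, which satisfies

$$\mathcal K(1/a_t)\le q_t\le(1-1/s_0)/a_t.$$

The Neumann series gives $\|(I-\mathcal K)^{-1}\|\le s_0^2$, and the implicit function theorem applies. ∎

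Taking $A=T$, $j=n$ and $t=0$ gives the minimizer $a$ of Section 3. Differentiating at $t=0$ shows that $m=1-a^2\dot q_0$ solves Eq. (5), uniquely because $I-\mathcal K$ is invertible. The same iteration, with $\xi^\top Q_{0,f}\xi$ replaced by its mean, shows that $1/s_0\le a_{\rm DE}\le1$.

## B Proof of Theorem 1

We replace the weighted population by the sample, one point at a time. For $1\le j\le n$, put

$$
A_j=T+\Big(1-\frac jn\Big)B[a],\qquad G_j=\Big(A_j+\sum_{i<j}\xi_i\xi_i^\top\Big)^{-1},\qquad\ell_j(x)=\xi^\top G_j\xi,
$$

and let $\omega(x)=\xi^\top G_nBG_n\xi$. Lemma A.2 applies to every $G_j$, because either $j-1\ge n/2$ or $j\le3n/4$.

**Proposition B.1.** *Uniformly in $j$,*

$$
\|1+\ell_j-1/a\|_2+\|\omega-(m-1)/a^2\|_2\le C\varepsilon^{(1-\delta)/2}.
$$

*Proof.* We first add the penalty $tB$, which makes the resolvent bounded, and then extrapolate to $t=0$. Let $A=A_j+tB$ with $0<t\le1$, so that $tI\preceq A\preceq2I$. Put $G=(A+\sum_{i<j}\xi_i\xi_i^\top)^{-1}$, $\bar G=\mathbb EG$ and $\ell^{(t)}=\xi^\top G\xi$. Let $a_t$ and $q_t$ be given by Lemma A.3 for $A_j$. At $t=0$ that fixed point is $a$.

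*Concentration.* Let $G'$ omit the first sample. By the Sherman–Morrison formula, $0\le\xi^\top(G'-G)\xi\le(\xi^\top G'\xi_1)^2$. The matrix $G'\preceq I/t$ is independent of $(\xi,\xi_1)$. The Efron–Stein inequality and Lemma A.1, applied conditionally on $G'$, give

$$
\|\ell^{(t)}-\xi^\top\bar G\xi\|_2^2\le n\,\mathbb E(\xi^\top G'\xi_1)^4\le t^{-4}\chi.\tag{23}
$$

*The mean.* Let $G^+$ also include sample $j$, so that $G^+\xi_j=G\xi_j/(1+\xi_j^\top G\xi_j)$. Taking expectations in $I=G^+A+\sum_{i\le j}G^+\xi_i\xi_i^\top$ gives

$$I=\mathbb E[G^+]A+\frac jn\,\mathbb E\Big[G\,B\big[1/(1+\ell^{(t)})\big]\Big].$$

With the weight $f=1/(1+\xi^\top\bar G\xi)$, this reads

$$
Q_{t,f}-\bar G=\Big\{\mathbb E[G^+-G]A+\frac jn\,\mathbb E\Big[G\,B\Big[\frac1{1+\ell^{(t)}}-f\Big]\Big]\Big\}Q_{t,f}.
$$

The matrix $G^+-G$ has rank at most one and norm at most $1/t$. Eqs. (20) and (23) therefore bound the Frobenius norm of the right side by $Ct^{-4}\sqrt{n\varepsilon}$. By Eq. (19),

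$$
\|f\,\xi^\top Q_{t,f}\xi+f-1\|_2=\|f\,\xi^\top(Q_{t,f}-\bar G)\xi\|_2\le Ct^{-4}\sqrt\varepsilon.
$$

Both $f$ and $a_t$ lie in $[ct,1]$, so Eq. (21) gives $\|\log(f/a_t)\|_2\le Ct^{-5}\sqrt\varepsilon$. Together with Eq. (23),

$$
\|\ell^{(t)}-q_t\|_2\le Ct^{-6}\sqrt\varepsilon.\tag{24}
$$

*Extrapolation.* Let $E(t)=\ell^{(t)}-q_t$. Since $\partial_t^p\ell^{(t)}=(-1)^pp!\,\xi^\top(GB)^pG\xi$, Lemmas A.2 and A.3 give $\|E^{(p)}\|_2\le C_p$ on $[0,1]$. The Taylor polynomial of degree $p-1$ at zero is thus within $C_pt^p$ of $E$ at the nodes $t,2t,\dots,pt$, where $t\le1/p$. Recovering it by Lagrange interpolation and using Eq. (24),

$$
\|E(0)\|_2+\|E'(0)\|_2\le C_p\big(t^{p-1}+t^{-7}\sqrt\varepsilon\big).
$$

Take $t=\min\{1/p,\varepsilon^{1/(2p+12)}\}$ with $p$ large. For $j=n$ we have $E'(0)=-\omega+(m-1)/a^2$. ∎

Since $1-H_{nn}=1/(1+\ell_n(x_n))$, the upper bound in Eq. (8) follows.

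**Lower bound on the fluctuations.** Let $j=n$ or $n/2\le j\le3n/4$. Let $G'$ be $G_j$ without the first sample, and put $\ell'(x)=\xi^\top G'\xi$ and

$$
\Delta(x,x_1)=\mathbb E\Big[\frac1{1+\ell_j(x)}-\frac1{1+\ell'(x)}\,\Big|\,x,x_1\Big].
$$

For fixed $x$, the centered conditional means of $1/(1+\ell_j(x))$ given the individual samples are orthogonal. Bessel's inequality gives

$$
\operatorname{Var}\Big(\frac1{1+\ell_j(x)}\,\Big|\,x\Big)\ge(j-1)\big\{\mathbb E_{x_1}\Delta^2-(\mathbb E_{x_1}\Delta)^2\big\}.
$$

By Sherman–Morrison, the difference inside $\Delta$ lies between $g^2/\{(1+\ell'(x))^2(1+\ell'(x_1))\}$ and $g^2$, where $g=\xi^\top G'\xi_1$. The upper bound and Lemma A.2 give $\mathbb E_x(\mathbb E_{x_1}\Delta)^2\le C/n^2$.

For the lower bound, let $\Omega=\{x:\mathbb E(1+\ell'(x))^3\le M\}$. For $x,x_1\in\Omega$, the Cauchy–Schwarz and Hölder inequalities give $\Delta\ge(\xi^\top\mathbb E[G']\xi_1)^2/M$. Operator convexity of the inverse gives $\mathbb EG'\succeq(\mathbb EG'^{-1})^{-1}\succeq I$. Apply Lemma A.1 to $\xi\mathbf 1_\Omega$ and use $n\,\mathbb E_{x'}k^4\le L^3$ to obtain

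$$
\mathbb E\operatorname{Var}\Big(\frac1{1+\ell_j(x)}\,\Big|\,x\Big)\ge\frac{\chi-2L^3\,\mathbb P(x\notin\Omega)}{4M^2}-\frac Cn.\tag{25}
$$

Lemma A.2 gives $\mathbb P(x\notin\Omega)\le C_pM^{-p}$. If $\chi>0$, choose $M^p=4L^3C_p/\chi$ with $p\ge2/\delta$. For $j=n$ this proves the lower bound in Eq. (8). For $j\le3n/4$ we have $\ell'\le4s_0L$, so $M$ can be a constant, and the right side of Eq. (25) is $c\chi-C/n$.

**The sum rule.** Let $\Psi_j=\mathbb E\log\det(A_j+\sum_{i\le j}\xi_i\xi_i^\top)$ for $0\le j\le n$. Then

$$
\Psi_j-\Psi_{j-1}=\mathbb E\log(1+\ell_j)-\mathbb E\log\det\big(I+G_jB[a]/n\big)=\mathbb E[\log(1+\ell_j)-a\ell_j]+O(1/n).
$$

The second equality uses $|\log(1+s)-s|\le s^2$ for $s\ge0$ and $\mathbb E\operatorname{Tr}(G_jB)^2\le Cn$. With $\varphi(s)=s-1-\log s\ge0$, we have the identity

$$\log(1+\ell)-a\ell=\varphi(a)-\varphi\big(a(1+\ell)\big).$$

Summing over $j$ gives

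$$
\mathcal F(a)-\mathcal I=\frac1n\sum_{j=1}^n\mathbb E\,\varphi\big(a(1+\ell_j)\big)+O(1/n).\tag{26}
$$

For $s\ge1/s_0$ we have $(1/s-1)^2/(2s_0^2)\le\varphi(s)\le s_0(s-1)^2$. The upper bound in Eq. (9) follows from Proposition B.1. For the lower bound, keep the terms with $n/2\le j\le3n/4$ and apply Eq. (25). ∎

## C Proof of Theorem 2

Write $G=G_n$ and $\ell=\ell_n$, which omit the last sample. By symmetry and Sherman–Morrison,

$$
\mathcal V=n\,\mathbb E[x_n^\top R\Sigma Rx_n]=\mathbb E\frac{\omega}{(1+\ell)^2}.\tag{27}
$$

Since $m$ and $1/a$ are bounded, Proposition B.1 gives

$$
\Big\|\frac1{1+\ell}-a\Big\|_2+\Big\|\frac\omega{(1+\ell)^2}-(m-1)\Big\|_2\le C\varepsilon^{(1-\delta)/2},\tag{28}
$$

and Eq. (10) follows. Eq. (11) follows from the next lemma with $f=a$, $g=m$ and $\delta=1/7$.

**Lemma C.1.** *Let $f\le1$ be a weight and let $g(x)$ satisfy $|g|\le C$. Put $\eta_1=(1+\ell)^{-1}-f$ and $\eta_2=\omega(1+\ell)^{-2}-(g-1)$. If $\|\eta_1\|_2+\|\eta_2\|_2\le\vartheta$ with $n^{-1/2}\le\vartheta\le C$, then*

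$$|\mathcal R-\mathbb E[g\,b_f^2]|\le C\Lambda^3\vartheta^{1/3}\|b_f\|_4^2.$$

*Proof.* Write $b=b_f$ and normalize $\|b\|_4=1$. The normal equation is $\lambda w_f=n\,\mathbb E[fbx]$. Let $G^+$ include all $n$ samples. The rescaled estimation error $e=(n\Sigma+\lambda I)^{1/2}(\widehat w-w_f)$ is then

$$
e=G^+\Big(\sum_{i\le n}b_i\xi_i-v\Big),\qquad v=n\,\mathbb E[fb\xi],\qquad\|v\|\le\sqrt n,
$$

and

$$
\mathcal R=\mathbb Eb^2-2\,\mathbb E[b\xi]^\top\mathbb Ee+\tfrac1n\mathbb E[e^\top Be].\tag{29}
$$

Let $\zeta=\sum_{i<n}b_i\xi_i-v$ and $e'=G\zeta$. Eq. (20) bounds the mean of $\zeta$, and independence bounds its fluctuation, so $\mathbb E\|\zeta\|^4\le Cn^2$. From now on, $(\xi,b)$ denotes the last sample. Sherman–Morrison gives

$$
G^+=G-\frac{G\xi\xi^\top G}{1+\ell},\qquad e=e'+G\xi\,\frac{b-\xi^\top e'}{1+\ell}.
$$

Condition on the other samples, and use Eq. (19), Lemma A.2 and Hölder's inequality. This gives

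$$
\|b-\xi^\top e'\|_2\le C\Lambda,\qquad \|\xi^\top GBe'\|_2+\mathbb E\|e-e'\|\le C\Lambda^2,\qquad\mathbb E\|G^+Be-GBe'\|\le C\Lambda^3.
$$

Since $|\eta_1|\le1$, we have $\|b\eta_1\|_2\le\|\eta_1\|_4\le\vartheta^{1/2}$. Since $\omega\le L\|G\|^2$, we have

$$\|b\eta_2\|_2\le\|\eta_2\|_2^{1/3}\|\eta_2\|_8^{2/3}\le C\Lambda^2\vartheta^{1/3}.$$

For the mean error, symmetry gives $\mathbb Ee=n\,\mathbb E[G\xi\,b\eta_1]+\mathbb E[G-G^+]v$, where $0\preceq\mathbb E[G-G^+]\preceq\mathbb E[GBG]/n$. By Eq. (20),

$$
\|\mathbb Ee\|+\|\mathbb Ee'\|\le C\Lambda^2\sqrt{n\vartheta}.\tag{30}
$$

For the second moment, expand the left factor $e$ and use symmetry:

$$
\begin{aligned}
\tfrac1n\mathbb E[e^\top Be]&=\mathbb E[b\,\xi^\top G^+Be]-\tfrac1nv^\top\mathbb E[G^+Be]\\
&=\mathbb E\Big[b(b-\xi^\top e')\frac\omega{(1+\ell)^2}\Big]+\mathbb E[b\eta_1\,\xi^\top GBe']+O(\Lambda^3n^{-1/2})\\
&=\mathbb E[(g-1)b^2]-\mathbb E[(g-1)b\xi]^\top\mathbb Ee'+O(\Lambda^3\vartheta^{1/3}).
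\end{aligned}
$$

The second line inserts the update formulas and uses $v^\top\mathbb E[GBe']=n\,\mathbb E[fb\,\xi^\top GBe']$. The third uses the bounds on $b\eta_1$ and $b\eta_2$. By Eqs. (20) and (30), the terms linear in $\mathbb Ee$ and $\mathbb Ee'$ are $O(\Lambda^2\vartheta^{1/2})$. Substitution into Eq. (29) proves the lemma. ∎

## D Proof of Theorem 3

It remains to compare the weighted formulas with the spectral ones. Write $Q_f=(T+B[f])^{-1}$.

By Eq. (22), the Hessian of $\mathcal F$ in $\log f$ lies between $cI$ and $CI$ on $L^2$ when $1/s_0\le f\le1$. The gradient is $f\,\xi^\top Q_f\xi+f-1$. It vanishes at $a$ and equals $h_1-\mathbb Eh_1$ at $a_{\rm DE}$. Hence

$$
\|a-a_{\rm DE}\|_2^2\le Cv_1,\qquad c\,v_1\le\mathcal F(a_{\rm DE})-\mathcal F(a)\le Cv_1.\tag{31}
$$

Adding Eq. (9) proves Eq. (13).

Define $\mathcal Sg=a\,\xi^\top Q_aB[ag]Q_a\xi$. This operator has a symmetric nonnegative kernel, and $\mathcal S1\le1-a$. Its norm on $L^2$ and on $L^\infty$ is therefore at most $1-1/s_0$. Eq. (5) reads $m=a(I-\mathcal S)^{-1}(1/a)$, and $h_2$ is the expression $\mathcal S1$ with $a$ replaced by $a_{\rm DE}$. Put $\widetilde m=(I-\mathcal S)^{-1}1$. Eqs. (19), (20) and (31) and the resolvent identity give

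$$
\|m-\widetilde m\|_2+\|\mathcal S1-h_2\|_2\le C\sqrt{v_1}.
$$

Let $m_{\rm DE}=1+\mathcal V_{\rm DE}=(1-\mathrm{df}_2/n)^{-1}\le s_0$ and $g=\mathcal S1-\mathrm{df}_2/n$. Then $(I-\mathcal S)m_{\rm DE}=1-m_{\rm DE}\,g$, so

$$
\widetilde m=m_{\rm DE}+m_{\rm DE}(I-\mathcal S)^{-1}g,\qquad
\mathbb E\widetilde m=m_{\rm DE}+m_{\rm DE}^2\big\{\mathbb Eg+\langle g,(I-\mathcal S)^{-1}g\rangle\big\}.
$$

The second identity uses the first twice and the symmetry of $\mathcal S$. We have

$$|\mathbb Eg|+\big|\|g\|_2^2-v_2\big|\le C\sqrt{v_1},\qquad \tfrac12I\preceq(I-\mathcal S)^{-1}\preceq s_0I.$$

With Eq. (10), this proves Eq. (14). The first identity also gives $\|m-m_{\rm DE}\|_2\le C\sqrt{v_1+v_2}$. By Eqs. (28) and (31), Lemma C.1 applies to the constants $a_{\rm DE}$ and $m_{\rm DE}$, which proves Eq. (15). ∎

## E Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Let $M$ bound $\operatorname{Tr}\Sigma$ and $n\|\Sigma\|$, and let $\nu_X$ be the empirical spectral distribution. We use the classical facts that $\nu_{\rm DE}$ has mean $\operatorname{Tr}\Sigma$, and that for $0<g<1/M$ its support lies below $g^{-1}+\operatorname{Tr}[\Sigma(I-gn\Sigma)^{-1}]$ (Silverstein & Choi, 1995). Taking $g=1/(2M)$ places the support in $[0,4M]$. Moreover,

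$$\int\log(1+s/\lambda)\,d\nu_{\rm DE}(s)=\mathcal I_{\rm DE},$$

because both sides vanish as $\lambda\to\infty$ and have derivative $-(1-a_{\rm DE})/\lambda$.

*Truncation.* Each side of the equivalence implies $\mathbb E(\|x\|^2-4M)_+\to0$. Under condition 1, this follows from

$$\mathbb E\big|\|x\|^2-\operatorname{Tr}\Sigma\big|=2\,\mathbb E(\operatorname{Tr}\Sigma-\|x\|^2)_+\to0.$$

Under spectral convergence, Jensen's inequality for the diagonal entries of $XX^\top$ gives

$$
\mathbb E(\|x\|^2-4M)_+\le\mathbb E\int(s-4M)_+\,d\nu_X=\operatorname{Tr}\Sigma-\mathbb E\int\min(s,4M)\,d\nu_X\to0.
$$

In either case $\rho:=\mathbb E[\|x\|^2\mathbf 1\{\|x\|^2>8M\}]\to0$. Replacing $x$ by $x\mathbf 1\{\|x\|^2\le8M\}$ affects neither side, for the following reasons.

- It changes $o(n)$ rows on average, so $\nu_X$ changes by $o(1)$ in probability.
- It changes $\Sigma$ by $\rho$ in trace norm. Hence $\mathcal I_{\rm DE}$ changes by at most $\rho/\lambda$, so $\nu_{\rm DE}$ changes by $o(1)$. Each quadratic form in condition 1 changes by $o(1)$ in $L^1$.
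- By Chebyshev's inequality, it changes $n\,\mathbb P(|x^\top x'|>\eta)$ by at most $2M\rho/\eta^2$.

We may thus assume $\|x\|^2\le8M$. Assumption 1 then holds with $\gamma=1$ for every fixed $\lambda$.

*Equivalence.* One row changes the distribution function of $\nu_X$ by $O(1/n)$, so $\nu_X$ concentrates around its mean. The first moments are bounded, and the transforms $\int\log(1+s/\lambda)\,d\nu$ determine $\nu$. Spectral convergence is therefore equivalent to $\mathcal I-\mathcal I_{\rm DE}\to0$ for every $\lambda$. By Eq. (13), this is equivalent to $\chi+v_1\to0$ for every $\lambda$.

Lemma A.1 shows that $\chi$ is comparable to $n\,\mathbb E(x^\top x')^4$. Since $|x^\top x'|\le8M$ and $n\,\mathbb E(x^\top x')^2\le M^2$, this tends to zero exactly under condition 2.

Finally, $h_1=x^\top(n\Sigma+n\kappa I)^{-1}x$ with $\lambda\le n\kappa\le\lambda+M$. Condition 1 implies $v_1\to0$ by polynomial approximation. For the converse, let $Y_j$ be the centered forms in condition 1, so that $|Y_j|\le8M^{j+1}$. For $\lambda>2M$,

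$$h_1-\mathbb Eh_1=\sum_{j\ge0}(-1)^j(n\kappa)^{-j-1}Y_j.$$

If $v_1\to0$ and $Y_0,\dots,Y_{j-1}\to0$ in $L^2$, then $\limsup\|Y_j\|_2\le16M^{j+2}/\lambda$. Letting $\lambda\to\infty$ completes the induction. ∎

**Proof of Theorem 5.** Let $Z=d^{-1}\sum_kz_k^2\delta_{k/d}$ and $Y_p=\int t^{-p}\,dZ(t)$. The hypothesis gives $Z[0,t]\le K\sqrt t$, so $Y_p\le K/(1-2p)$ for $p<1/2$. With $\gamma=1/(1+4\alpha)$,

$$
x^\top(n\Sigma+s\lambda I)^{-1}x=\frac dn\int\frac{dZ(t)}{1+s(rd/n)t^\alpha}\le\frac dn\Big(\frac{srd}n\Big)^{-\gamma}Y_{\alpha\gamma}.\tag{32}
$$

Assumption 1 therefore holds uniformly in $d$.

*Sufficiency.* Lemma A.1 gives $\chi\le n^{-3}\,\mathbb E(z^\top z')^4\to0$. Also $h_j=\frac dn\int(1+\kappa d^\alpha t^\alpha)^{-j}dZ(t)$. The integrand is monotone and bounded by one, and the distribution function of $Z$ converges uniformly in probability. Hence $v_1,v_2\to0$, and Eq. (14) gives $\mathcal V\to\mathcal V_\infty$. In particular, this holds when $z$ consists of independent random signs.

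*Necessity of the second condition.* Take $\alpha=0$ and $u=1$, and rescale to $x=z/\sqrt d$ and $\lambda=r$. Then $\mathcal V=\mathbb E\int s(s+r)^{-2}d\nu_X(s)$. These transforms determine a probability measure on $[0,\infty)$. So $\nu_X$ has the same limit as for independent signs, which is the Marchenko–Pastur law. Eq. (16) follows, and with $\|z\|^2\le Kd$ and $\mathbb E(z^\top z')^2=d$ it gives $\mathbb E(z^\top z')^4=o(d^3)$.

*Necessity of the first condition.* Fix $\alpha<1/4$ and rescale $x$ so that $\lambda=r$. Then $\|x\|^2=Y_\alpha$ and $d\,x^\top\Sigma x=Y_{2\alpha}$. Let $P=I-r(\sum_{i<n}x_ix_i^\top+rI)^{-1}$. Eq. (27) becomes

$$
\frac dn\,\mathcal V=\mathbb E\,\frac{d\,\|\Sigma^{1/2}(I-P)x\|^2}{(r+Y_\alpha-x^\top Px)^2}.
$$

Since $0\preceq P\preceq I$ and $P$ has rank at most $n$,

$$
\mathbb E[x^\top Px]\le\int_0^ut^{-\alpha}dt,\qquad d\,\mathbb E\|\Sigma^{1/2}Px\|^2\le d\,\mathbb E\operatorname{Tr}[\Sigma^2P^2]\le\int_0^ut^{-2\alpha}dt.
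$$

Thus $\frac dn\mathcal V-\mathbb E[Y_{2\alpha}/(r+Y_\alpha)^2]\to0$ as $u\to0$, uniformly in $d$. The same holds for independent signs, whose noise risk has the same limit. Letting $d\to\infty$ and then $u\to0$ gives

$$
\mathbb E\frac{Y_{2\alpha}}{(r+Y_\alpha)^2}\to\frac{(1-2\alpha)^{-1}}{\{r+(1-\alpha)^{-1}\}^2}\qquad\text{for every }r>0.
$$

Pass to a subsequence along which $Z$ converges in law. The bound on $Z[0,t]$ makes the $Y_p$ converge with it. In the limit, uniqueness of Stieltjes transforms shows that $Y_\alpha=(1-\alpha)^{-1}$ wherever $Y_{2\alpha}>0$. Since $Y_\alpha\le Y_{2\alpha}$ and $\mathbb EY_\alpha=(1-\alpha)^{-1}$, this holds almost surely. It holds simultaneously for all rational $\alpha\in[0,1/4)$, so uniqueness of Mellin transforms shows that $Z$ is Lebesgue measure. This is the first condition in Eq. (18). ∎

## F Proofs of the corollaries

In both models, symmetry makes $h_1$ and $h_2$ constant, so $v_1=v_2=0$.

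**Proof of Corollary 1.** The number of frequencies with $\beta_D\|\ell\|^D\le s$ is asymptotic to $s$. Hence $\mathcal V_{\rm DE}\to\mathcal V_\infty$. The computation in Eq. (32) verifies Assumption 1 for all large $d$, with $L$ and $\gamma$ independent of $D$.

The equivalent kernel is $n^{-1}\sum_\ell c_\ell e^{i\ell\cdot(t-t')}$, where the coefficients $c_\ell\le1$ are bounded below in terms of $\alpha$, $r$ and $u$. So $\chi$ is comparable to $d^{-3}$ times the number of quadruples of frequencies with sum zero. This normalized count converges to $\|\mathbf 1_U*\mathbf 1_U\|_{L^2}^2>0$, where $U\subset\mathbb R^D$ is the centered ball of volume one.

Two unit balls at distance $s$ intersect in a set contained in a ball of radius $\sqrt{1-s^2/4}$. The set contains a cone with that base radius and height $1-s/2$. Polar coordinates therefore give

$$
\|\mathbf 1_U*\mathbf 1_U\|_{L^2}^2=e^{o(D)}\max_{0\le s\le2}\{s(1-s^2/4)\}^D=\varrho^{D+o(D)},
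$$

with the maximum at $s=2/\sqrt3$. Apply Eqs. (13) and (14), and let $d\to\infty$, then $D\to\infty$, then $\delta\to0$. ∎

**Proof of Corollary 2.** Assumption 1 holds with $\gamma=1$. It suffices to treat kernels of finite degree. The bounds do not depend on the degree, and at fixed $n$ and $\lambda$ every quantity in Theorem 3 converges under truncation of the uniformly convergent harmonic expansion.

Let $Z_j$ be the reproducing kernel of the harmonics of degree $j$. Their dimension $N_j$ increases with $j$, and $N_j\ge(D/j)^j$ for $j\ge1$. We have $k=n^{-1}\sum_jc_jZ_j$ with $0\le c_j\le1$ and $\sum_jc_jN_j\le Ln$. Split $k=k_{\le}+k_>$ at degree $p=\lfloor\log_9\sqrt n\rfloor$.

Polynomials of degree at most $p$ on a sphere satisfy $\|f\|_4\le3^{p/2}\|f\|_2$ (Beckner, 1992). Since $\mathbb Ek_\le^2\le L/n$,

$$n\,\mathbb Ek_\le^4\le9^pL^2/n\le L^2n^{-1/2}.$$

For the remainder, $|k_>|\le L$, and $c_j\le Ln/N_{p+1}$ for $j>p$. Hence $n\,\mathbb Ek_>^4\le L^4n/N_{p+1}$. The hypothesis gives $D\ge729(p+1)$, so $N_{p+1}\ge9^{3(p+1)}\ge n^{3/2}$. Therefore $\chi\le Cn^{-1/2}$. ∎
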